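\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Imis}{I_{\text{MIS}}}

\begin{document}

\title{The Universal Metrics Game over Arbitrary Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over channels with binary input and output, Abbe and Pulikkoonattu showed that two fixed decoding metrics attain the mutual information of the uniform input, and hence 94.2\% of the capacity of every compound set. They left larger alphabets open. In this paper, we fix arbitrary finite alphabets $\X,\Y$, a positive input distribution and a fraction $0<\beta<1$. We look for the least number of metrics whose random coding rate is at least $\beta$ times the mutual information, on all channels of mutual information at least $\rho$. It is shown that, as $\rho\to0$, this number has exact order $(\log 1/\rho)^{\nu}$, where $\nu=\min\{\lfloor\beta(|\Y|-1)\rfloor+1,\,|\Y|-2\}$. In particular, with three or more outputs, the random coding rate of finitely many metrics guarantees no positive fraction over all channels. The same upper bound holds for achieving a fraction $\beta$ of the capacity of every compound set of capacity at least $\rho$, and for $\beta$ close to 1 it is tight even with arbitrary codes. For binary outputs no restriction on the capacity is needed: 94.2\% can be replaced by any fraction below 100\%, for any finite input alphabet, with finitely many metrics that do not depend on the compound set.
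\end{abstract}

\section{Introduction}

A receiver is to be built for a discrete memoryless channel (DMC) of which only the input alphabet $\X$ and the output alphabet $\Y$ are known. The designer commits to finitely many additive decoding metrics, and nature then chooses the channel. Our goal is to find how many metrics are needed to secure a prescribed fraction of the rate of an informed receiver. We first recall the two requirements involved, universality and linearity.

\subsection{Universality}
When the channel is only known to lie in a set $\Sc$, the largest reliable rate is the compound capacity \cite{bbt},
\[
C(\Sc)=\max_P\inf_{W\in\Sc}I(P,W).
\]
The maximum mutual information (MMI) decoder \cite{goppa,ck} attains it with no knowledge of $\Sc$. So do decoders which merge a number of metrics that grows with the block length \cite{fl,ef}. On the transmitter side, the uniform distribution attains a fraction of at least $0.942$ of the capacity of every binary input channel \cite{mr,sf}.

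\subsection{Linearity}
A metric is a function $d:\X\times\Y\to\R$. Given an output word $y^n$, the \emph{generalized linear decoder} \cite{az} induced by a finite family $\D$ of metrics selects the codeword $x^n$ which maximizes
\[
\max_{d\in\D}\ \sum_{i=1}^n d(x_i,y_i).
\]
We count ties as errors. This decoder amounts to $|\D|$ additive decoders run in parallel, such as Viterbi decoders when the code is convolutional. The number of metrics is therefore a natural measure of its cost.

\subsection{Linear decoders without knowledge of the compound set}
One metric, tuned to $\Sc$, achieves $C(\Sc)$ when $\Sc$ is convex and compact \cite{cn}. Abbe and Zheng \cite{az} showed that finitely many a posteriori metrics, again tuned to $\Sc$, suffice for finite unions of one-sided sets. They also discussed blind choices of metrics for very noisy channels around a fixed output distribution.

Abbe and Pulikkoonattu \cite{ap} removed the dependence on $\Sc$ when $|\X|=|\Y|=2$. With uniform input, two fixed metrics attain the mutual information of every such channel, and hence 94.2\% of every compound capacity. They asked what happens for larger alphabets, starting with ternary outputs.

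In this paper, we find the order of the number of metrics for all finite alphabets. Fix a positive input distribution and $0<\beta<1$. For the random coding rate to reach a fraction $\beta$ of the mutual information whenever the latter is at least $\rho$,
\[
\Theta\Big((\log 1/\rho)^{\min\{\lfloor\beta(|\Y|-1)\rfloor+1,\ |\Y|-2\}}\Big)
\]
metrics are necessary and sufficient as $\rho\to0$ (Theorem \ref{thm:game}). The exponent does not depend on the input alphabet. The same order suffices for a fraction $\beta$ of every compound capacity that is at least $\rho$, and for $\beta$ close to 1 no choice of codes can lower it (Theorem \ref{thm:cap}). For binary outputs one may take $\rho=0$, so that the 94.2\% of \cite{ap} becomes any fraction below 100\%, at the price of more metrics.

A related phenomenon occurs for output quantization with a known joint distribution. Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bnop} showed that $O((\log 1/I)^k)$ levels retain any fraction below $k/(|\X|-1)$ of the mutual information $I$, and that $\Omega(\log 1/I)$ levels can be necessary. Our Proposition \ref{prop:map}(a) is close in spirit to their construction. Capping the exponent at $|\Y|-2$, and proving a matching converse for every $\beta$, require different arguments.

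Section II collects notation and known facts, and Section III defines the game. The results are stated and proved in Section IV and discussed in Section V.

\section{Known results for DMC}

Throughout, $|\X|\ge2$ and $\Y=\{0,1,\dots,m\}$ with $m\ge1$. Logarithms are natural, and $U$ is the uniform distribution on $\X$. Fix an input distribution $P$ with positive entries. We write $PW$ for the output distribution of a channel $W$, and $I(W)$, or just $I$, for $I(P,W)$.

\begin{definition}
The \emph{score} of a finite family $\D$ is the function $f(W)=\max_{d\in\D}\E_{P\circ W}[d]$. Its \emph{mismatched mutual information} is
\[
\Imis(P,W,\D)=\min\{I(V):\ PV=PW,\ f(V)\ge f(W)\}.
\]
\end{definition}

This is the random coding rate of the decoder for codes of composition $P$; see \cite{cn,mkls} and \cite[Lemma 3]{az}.\footnote{When this rate is written metric by metric, it is a minimum over the metrics, as in \cite[Eq.~(6)]{az}. The outer maximum printed in \cite[Lemma 1]{ap} should be read as a minimum.} By definition, $\Imis(P,W,\D)\ge\beta I(W)$ holds if and only if
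\begin{equation}\label{eq:star}
PV=PW \ \text{ and }\ I(V)<\beta I(W)\quad\Longrightarrow\quad f(V)<f(W).
\end{equation}
Since $P$ is positive, every affine function of $W$ is the mean of some metric. Thus the scores of families of $K$ metrics are exactly the maxima of $K$ affine functions.

We use coordinates adapted to the local geometry of \cite{az}. Let $H$ be the space of functions $u:\X\to\R$ with $\E_P[u]=0$, normed by $\|u\|^2=\E_P[u^2]$. A channel with output distribution $Q$ is written
\[
W(y|x)=Q_y+v_y(x)=Q_y(1+u_y(x)),
\]
with $u_y=0$ if $Q_y=0$. We identify $W$ with $(Q,v)$ and put $Q_{\min}=\min_yQ_y$. We have $\sum_yv_y=0$, and each $u_y$ lies in the compact set $H_1=\{u\in H:u\ge-1\}$. With $J(u)=\E_P[(1+u)\log(1+u)]$,
\begin{equation}\label{eq:J}
I(W)=\sum_yQ_yJ(u_y),\qquad c\|u\|^2\le J(u)\le\|u\|^2\quad(u\in H_1),
\end{equation}
where $c>0$. For positive $Q$, Taylor's formula gives
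\begin{equation}\label{eq:chi}
I(W)=\tfrac12\chi_Q(v)^2\big(1+O(\max_y\|u_y\|)\big),\qquad \chi_Q(v)^2=\sum_y\frac{\|v_y\|^2}{Q_y}.
\end{equation}
The constants in \eqref{eq:J} and \eqref{eq:chi} depend only on a lower bound for $\min_xP(x)$. Finally, mutual information is nonnegative and concave in the input, so for any input distributions $P_1,P_2$,
\begin{equation}\label{eq:conc}
P_1\ge\gamma P_2\quad\Longrightarrow\quad I(P_1,W)\ge\gamma I(P_2,W).
\end{equation}

\section{Problem statement}

\subsection{The mutual information game}
The value of the game of \cite{ap} with $K$ metrics is
\[
\beta_K=\sup_{|\D|\le K}\ \inf_{W:\,I(W)>0}\frac{\Imis(P,W,\D)}{I(W)}.
\]
The main result of \cite{ap} is that $\beta_2=1$ when $|\X|=|\Y|=2$ and $P=U$. For larger alphabets, the difficulty will come from channels of small mutual information, so we keep track of how small it may be.

\begin{definition}
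For $0<\beta<1$ and $\rho\ge0$, let $K_P(\beta,\rho)$ be the least size of a family $\D$ such that $\Imis(P,W,\D)\ge\beta I(W)$ for every $W$ with $I(W)\ge\rho$.
\end{definition}

\subsection{The capacity game}
The random coding rate can be beaten by other codes, already for binary input and ternary output \cite{ssmg}. We therefore also consider a game in which the code is free. Let $C_\D(\Sc)$ be the supremum of the rates of code sequences, with lengths tending to infinity, whose average error probability under the decoder induced by $\D$ vanishes uniformly over $\Sc$.

\begin{definition}
Let $K^*(\beta,\rho)$ be the least size of a family $\D$ such that $C_\D(\Sc)\ge\beta C(\Sc)$ for every $\Sc$ with $C(\Sc)\ge\rho$.
\end{definition}

Here the code may depend on $\Sc$, but the metrics may not. Both numbers are infinite if no finite family qualifies. We set
\[
L=\log(1/\rho),\qquad \nu(\beta)=\min\{\lfloor\beta m\rfloor+1,\ m-1\}.
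\]
Asymptotic notation refers to $\rho\to0$. Its constants may depend on the alphabets, on $P$ and on fixed parameters such as $\beta$, but never on $\rho$ or on the metrics. Two quantities are \emph{comparable} if their ratio lies between two such positive constants.

\section{Results}

\subsection{Generalized linear decoders with few metrics}

We construct two families of metrics and then combine them. The first consists of a posteriori metrics, and approximates the mutual information from below.

\begin{prop}\label{prop:map}
Fix $0<\gamma<1$ and $\sigma>0$.

(a) For $1\le j\le m$, there is a family of $O(L^j)$ metrics whose score $g$ satisfies $g\le I$ on all channels, and $g\ge\gamma\frac jm I$ whenever $I\ge\rho$.

(b) There is a family of $O(L^{m-1})$ metrics whose score $g$ satisfies $g\le I$ on all channels, and $g\ge\gamma I$ whenever $I\ge\max\{\rho,\sigma Q_{\min}\}$. If $m=1$, a finite family does this for $\rho=0$.
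\end{prop}

Each factor $L$ pays for guessing the order of magnitude of one of the $\|u_y\|$.

\begin{IEEEproof}
Fix a small $\eta>0$ with $(1-\eta)(1-(m+1)\eta)\ge\gamma$, and then a small $\delta\le1/4$. In each shell $\{u\in H_1:2^i\le\|u\|<2^{i+1}\}$, $i\in\mathbb Z$, choose a $\delta2^i$-net of $O(1)$ points. Multiply all these points by $1-\delta$ and call the resulting set $\mathcal N$. Every nonzero $u\in H_1$ has an approximation $\theta=\theta(u)\in\mathcal N$ with $1+\theta\ge\delta$ and $\|\theta-u\|\le2\delta\|u\|$. Bounding the divergence by the chi-square distance, we get, for $\delta$ small enough,
\begin{equation}\label{eq:net}
J(u)-\E_P[(1+u)\log(1+\theta)]=D\big(P(1+u)\,\|\,P(1+\theta)\big)\le\E_P\frac{(u-\theta)^2}{1+\theta}\le4\delta\|u\|^2\le\eta J(u).
\end{equation}

Consider the metrics $d(x,y)=\log(1+\theta_y(x))$ with $\theta_y\in\mathcal N\cup\{0\}$. Since divergence is nonnegative, each has mean at most $I$. For a large constant $B$, let $\D_j$ consist of those for which the nonzero numbers $\|\theta_y\|$ are at least $\sqrt{\eta\rho}/2$ and can be covered by $[1/B,\infty)$ together with $j$ intervals of the form $[s,Bs]$. Up to a bounded enlargement, each interval has $O(L)$ possible positions. Given these positions, each $\theta_y$ has $O(1)$ possible values. Hence $|\D_j|=O(L^j)$, and $\D_0$ is finite even for $\rho=0$. Each $\D_j$ contains the zero metric, which settles the case $I=0$.

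Now let $I\ge\rho$ and $I>0$. Call a letter $y$ \emph{significant} if $Q_yJ(u_y)\ge\eta I$. These letters contribute at least $(1-(m+1)\eta)I$ to the sum in \eqref{eq:J}, and each satisfies
\begin{equation}\label{eq:sig}
\eta I\le\|u_y\|\,\|v_y\|\le I/c,\qquad \|u_y\|\ge\sqrt{\eta\rho}.
\end{equation}
So two significant letters with comparable $\|v_y\|$ have comparable $\|\theta(u_y)\|$, and can share one interval if $B$ is large.

(a) The significant letters can be divided into at most $m$ groups, each needing one interval. This is clear unless all $m+1$ letters are significant. In that case $\sum_yv_y=0$ shows that the two largest $\|v_y\|$ are within a factor $m$, and we put these two letters in one group. Take $\theta_y=\theta(u_y)$ on the $j$ groups contributing most to $I$ (on all groups if there are fewer), and $\theta_y=0$ elsewhere. This metric belongs to $\D_j$, and by \eqref{eq:net} its mean is at least $\gamma\frac jmI$.

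(b) It suffices to show that the metric with $\theta_y=\theta(u_y)$ on all significant letters, and $\theta_y=0$ elsewhere, belongs to $\D_{m-1}$. Let $y_*$ be a least likely letter. If it is significant, then $\|u_{y_*}\|^2\ge\eta I/Q_{\min}\ge\eta\sigma$, so it is covered by $[1/B,\infty)$. We are done unless the other $m$ letters are all significant. In that case let $y_1$ maximize $\|v_y\|$ among them. Some $y_2\ne y_1$ has $\|v_{y_2}\|\ge\|v_{y_1}\|/m$. If $y_2\neq y_*$, then $y_1$ and $y_2$ share an interval. If $y_2=y_*$, then $\|v_{y_1}\|=O(Q_{\min})=O(I)$, so $\|u_{y_1}\|$ is bounded below by \eqref{eq:sig}, and $y_1$ is covered by $[1/B,\infty)$. In both cases $m-1$ intervals suffice.
\end{IEEEproof}

Part (b) leaves out the channels for which $I$ is much smaller than $Q_{\min}$. For these, \eqref{eq:chi} is accurate, and the decoder only needs to know the norm $\chi_Q$ up to a scalar factor. This saves one factor $L$.

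\begin{definition}
Fix $0<\kappa<1$. A score $f$ is \emph{good} at a positive output distribution $Q$ if $f(Q,v')<f(Q,v)$ for all channels $(Q,v)$ and $(Q,v')$ with $v\ne0$ and $\chi_Q(v')\le\kappa\chi_Q(v)$.
\end{definition}

\begin{lemma}\label{lem:glue}
Let $\Q$ be a compact set of positive output distributions, let $b_1,\dots,b_N$ be affine functions of $Q$, and let $f_1,\dots,f_N$ be scores. Suppose that whenever $Q\in\Q$ and $b_i(Q)=\max_lb_l(Q)$, the score $f_i$ is good on a neighborhood of $Q$ in $\Q$. Then $\max_i(b_i+\epsilon f_i)$ is good on $\Q$ for all small $\epsilon>0$.
\end{lemma}

\begin{IEEEproof}
On the closure of the set of $Q\in\Q$ at which $f_i$ is not good, the function $\max_lb_l-b_i$ is positive, hence bounded away from zero. Scores are bounded, so for small $\epsilon$ the index $i$ never attains the maximum at such a $Q$. At each $Q$, the new score is thus a maximum of good scores, and such a maximum is good.
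\end{IEEEproof}

\begin{prop}\label{prop:norm}
There is a family of $O(L^{m-1})$ metrics whose score is good at every $Q$ with $Q_{\min}\ge\rho$. If $m=1$, there is a finite family whose score is good at every positive $Q$ and is $O(Q_{\min})$ in absolute value on all channels.
\end{prop}

\begin{IEEEproof}
A Euclidean norm in a fixed dimension can be approximated, within any fixed factor larger than 1, by a maximum of $O(1)$ linear forms. If $m=1$, then $\chi_Q(v)=\|v_1\|/\sqrt{Q_0Q_1}$ and $\|v_1\|=\|v_0\|=O(Q_{\min})$, so such an approximation of $\|v_1\|$ suffices.

For $m\ge2$, let $\Q_y=\{Q:Q_{\min}\ge\rho,\ Q_y\ge1/(2m+2)\}$. We first treat $\Q_0$. For a small constant $\delta$, cut the simplex by the hyperplanes
\[
Q_y-e^{i\delta}Q_{y'}=0\quad(1\le y<y'\le m,\ |i|\le L/\delta+1),\qquad Q_0-i\delta=0\quad(0<i<1/\delta),
\]
where $i$ is an integer. The $O(L)$ hyperplanes of the first kind only constrain $\pi=(Q_y/(1-Q_0))_{y\ge1}$, which ranges over a simplex of dimension $m-1$. There are $O(1)$ of the second kind. Hence there are $O(L^{m-1})$ full-dimensional closed cells. Let $G$ be the sum of the absolute values of the affine functions displayed above, and let $b_\Gamma$ be the affine function which agrees with $G$ on the cell $\Gamma$. Then $b_\Gamma\le G$, with equality exactly on $\Gamma$.

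We have
\[
(1-Q_0)\chi_Q(v)^2=\Big(\frac1{Q_0}-1\Big)\|v_0\|^2+\sum_{y\ge1}\frac{\|v_y\|^2}{\pi_y},
\]
and $\|v_0\|^2$ is at most the last sum, by Cauchy--Schwarz. As $Q$ ranges over $\Gamma\cap\Q_0$, each $\pi_y$ varies by a factor at most $e^\delta$, and $1/Q_0$ varies by $O(\delta)$. So this quadratic form varies by a factor $1+O(\delta)$. For $\delta$ small in terms of $\kappa$, one maximum $f_\Gamma(v)$ of $O(1)$ linear forms is therefore good on a neighborhood of $\Gamma\cap\Q_0$. If this set is empty, take $f_\Gamma=0$. Lemma \ref{lem:glue}, applied to the pairs $(b_\Gamma,f_\Gamma)$, gives a score with $O(L^{m-1})$ metrics which is good on $\Q_0$.

The same construction gives such a score for each $\Q_y$. A largest coordinate of $Q$ is at least $1/(m+1)$, so a second application of Lemma \ref{lem:glue}, with $b_y(Q)=Q_y$, completes the proof.
\end{IEEEproof}

\begin{prop}\label{prop:upper}
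We have $K_P(\beta,\rho)=O(L^{\nu(\beta)})$. If $m=1$, then $K_P(\beta,0)<\infty$.
\end{prop}

\begin{IEEEproof}
Take $j=\lfloor\beta m\rfloor+1$ and $\gamma=\beta m/j$ in Proposition \ref{prop:map}(a). If $I(W)\ge\rho$ and $I(V)<\beta I(W)$, then $g(V)\le I(V)<\beta I(W)\le g(W)$. By \eqref{eq:star}, $K_P(\beta,\rho)=O(L^j)$.

It remains to prove the bound $O(L^{m-1})$, allowing $\rho=0$ if $m=1$. We may assume $\beta\ge3/4$. Fix $\kappa\in(\sqrt\beta,1)$. If a channel has $I\le2\tau Q_{\min}$, then $\|u_y\|^2=O(\tau)$ for all $y$, by \eqref{eq:J}. By \eqref{eq:chi}, we can fix $0<\tau\le1/2$ such that, for $W=(Q,v)$ and $V=(Q,v')$,
\[
I(W)\le2\tau Q_{\min}\ \text{ and }\ I(V)<\beta I(W)\quad\Longrightarrow\quad\chi_Q(v')\le\kappa\chi_Q(v).
\]
Write $s=\tau Q_{\min}$. Let $g$ be given by Proposition \ref{prop:map}(b) with $\gamma=\beta$ and $\sigma=\tau/2$, and put
\[
f_1=g-s=\max_y\,(g-\tau Q_y).
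\]
Let $f_2$ be the score of Proposition \ref{prop:norm}, multiplied by a positive number so small that $|f_2|\le\frac14\max\{\rho,s\}$ on all channels. Then $f=\max\{f_1,f_2\}$ is the score of $O(L^{m-1})$ metrics.

Let $V,W$ satisfy the hypothesis of \eqref{eq:star}, with $I=I(W)\ge\rho$. Note that $I>0$. If $I\ge s/2$, then $f_1(V)<f_1(W)$. If $I\le2s$, then $Q_{\min}\ge I\ge\rho$, and so $f_2(V)<f_2(W)$. This proves $f(V)<f(W)$ when $s/2\le I\le2s$. In the two other cases, the remaining term of $f(V)$ is bounded as follows:
\begin{align*}
I>2s:&\qquad f_2(V)\le I/4<\tfrac34I-s\le f_1(W),\\
I<s/2:&\qquad f_1(V)<-s/2<-s/4\le f_2(W).
\end{align*}
Thus \eqref{eq:star} holds in every case.
\end{IEEEproof}

\subsection{Optimality of the exponent}

The converse is a volume argument: each metric can only be useful on a small part of the possible orders of magnitude of $Q$ and $I$. From now on, \emph{lengths, areas and volumes of sets of positive parameters are measured in logarithmic coordinates}. The following lemma says that a convex function can imitate $w/\sqrt\zeta$ only on a thin set.

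\begin{lemma}\label{lem:plane}
Let $F:\R^2\to\R$ be convex and let $\Lambda>1$. In a closed square of side at most $L$, let $S$ be the set of points $(\zeta,r)$ such that
\[
\max_{0\le w\le r\sqrt\zeta}F(\zeta,w)\le\Lambda r\qquad\text{and}\qquad F(\zeta,\Lambda r\sqrt\zeta)\ge r.
\]
Then $S$ has area at most $c_\Lambda L$, where $c_\Lambda$ depends only on $\Lambda$, and $c_\Lambda=O(\sqrt{\Lambda-1})$ as $\Lambda\downarrow1$.
\end{lemma}

\begin{IEEEproof}
The set $S$ is compact. Fix a direction in logarithmic coordinates, and consider the points of $S$ from which no point of $S$ is reached by moving a distance at least $\Delta$ in that direction. They occupy length at most $\Delta$ on each line parallel to the direction, and so have area $O(\Delta L)$. It follows that $S$ has area $O(L\log M)$ if one of the following two patterns never occurs in $S$ with $s_0,s_1,s_2\ge M$:
\begin{align*}
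\text{(i)}\quad&(\zeta,r),\quad(\zeta/s_0,\,r/s_0),\quad(s_1\zeta,\,s_1r),\quad(\zeta,\,r/s_2);\\
\text{(ii)}\quad&(\zeta,r),\quad(\zeta/s_0^2,\,r/s_0),\quad(s_1^2\zeta,\,s_1r),\quad(\zeta,\,s_2r).
\end{align*}
Write $w_0=r\sqrt\zeta$.

Suppose that (i) occurs with $M=16\Lambda^4$. Define $\lambda\in(0,1)$ by $\lambda s_1+(1-\lambda)/s_0=1$, so that $\lambda s_1\ge1/2$. We have $F(s_1\zeta,s_1^{3/2}w_0)\le\Lambda s_1r$ and $F(\zeta/s_0,0)\le\Lambda r/s_0$. By convexity, $F(\zeta,w^*)\le\Lambda r$ at $w^*=\lambda s_1^{3/2}w_0\ge\frac12\sqrt M\,w_0=2\Lambda^2w_0$. The fourth point gives $F(\zeta,0)\le\Lambda r/M$. Interpolating between $0$ and $w^*$,
\[
F(\zeta,\Lambda w_0)\le\frac{\Lambda r}M+\frac{\Lambda r}{2\Lambda}<r,
\]
which contradicts $(\zeta,r)\in S$. This proves the first claim.

Now let $\Lambda=1+\delta$ with $\delta\le1/64$, and suppose that (ii) occurs with $M=1+8\sqrt\delta\le2$. At the points $s_0^{-2}(\zeta,w_0)$ and $s_1^2(\zeta,w_0)$, the function $F$ is at most $\Lambda r/s_0$ and $\Lambda rs_1$ respectively. By convexity along this ray,
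\[
F(\zeta,w_0)\le\Lambda r\,\frac{s_0+s_1}{1+s_0s_1}\le\Lambda r\,\frac{2M}{1+M^2}\le\Lambda r(1-12\delta).
\]
The fourth point gives $F(\zeta,s_2w_0)\le\Lambda s_2r$. Write $\Lambda=(1-\lambda)+\lambda s_2$, where $\lambda=\delta/(s_2-1)\le1/2$. Then
\[
F(\zeta,\Lambda w_0)\le\Lambda r(\Lambda-6\delta)=(1+\delta)(1-5\delta)r<r,
\]
again a contradiction. Since $\log M=O(\sqrt\delta)$, the second claim follows.
\end{IEEEproof}

\begin{prop}\label{prop:lower}
For every $0<\beta<1$, we have $K_P(\beta,\rho)=\Omega(L^{\nu(\beta)})$.
\end{prop}

\begin{IEEEproof}
We may assume that $m\ge2$ and that $\rho$ is small. Let $f$ be the score of $K$ metrics satisfying \eqref{eq:star} whenever $I(W)\ge\rho$.

\emph{Step 1: a polytope between two balls.}
Fix $\psi\in H$ with $\|\psi\|=1$. Consider the channels
\[
W(y|x)=z_y+w_y\psi(x),\qquad 1\le y\le m,
\]
where the letter $0$ takes the remaining probability. The mean of the $k$th metric is $b_k(z)+\langle\phi_k,w\rangle$, with $b_k$ affine and $\phi_k\in\R^m$. We regard their maximum $f(z,w)$ as a convex function on all of $\R^{2m}$. Let $(z,r)$ range over the box
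\[
\mathcal B=[\rho^{1/4},\rho^{1/8}]^m\times[\rho^{3/8},\rho^{1/4}],
\]
of volume $(L/8)^{m+1}$. For $p\in\R^m$, substitute $w_y=r\sqrt{z_y}\,p_y$ and write
\[
\Phi(p)=f(z,w)=\max_k\big(b_k(z)+r\langle a_k,p\rangle\big),\qquad a_{k,y}=\phi_{k,y}\sqrt{z_y}.
\]
Let $|\cdot|$ be the Euclidean norm. For $|p|\le1$ we obtain a channel whose output distribution depends only on $z$, and for which every $\|u_y\|$ is $O(\rho^{1/8})$. The letters $y\ge1$ contribute $r^2|p|^2$ to $\chi_Q(v)^2$, and the letter $0$ contributes $O(\rho^{1/8})r^2|p|^2$. Hence $I=\frac12r^2|p|^2(1+O(\rho^{1/8}))$, which exceeds $\rho$ when $|p|=1$. Put $\xi=\rho^{1/9}$ and $\kappa=\sqrt\beta(1-\xi)$. Then \eqref{eq:star} gives
\begin{equation}\label{eq:t}
t:=\max_{|p|\le\kappa}\Phi(p)<\min_{|p|=1}\Phi(p).
\end{equation}
A metric with $\phi_k=0$ cannot attain $\Phi(p)$ at a unit vector, since $b_k\le t$. For the other metrics, set $\omega_k=a_k/|a_k|$ and $\ell_k=(t-b_k)/(r|a_k|)$. By \eqref{eq:t},
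\begin{equation}\label{eq:facet}
\ell_k\ge\kappa\ \text{ for all }k,\qquad\text{and for every unit vector $p$ some $k$ has }\langle\omega_k,p\rangle>\ell_k.
\end{equation}

In Steps 3 and 4, we assign to each point of $\mathcal B$ a metric $k$ with $\ell_k=O(1)$. We then partition $\mathcal B$ according to $k$ and to the ordering of the numbers $\alpha_y=|\omega_{k,y}|$. All ties are broken by index, so this gives at most $m!\,K$ Borel pieces. It suffices to show that each piece $A$ has volume $O(L^{m+1-\nu(\beta)})$. On a given piece, relabel the letters so that $\alpha_1\ge\dots\ge\alpha_m$. Then $\alpha_1\ge m^{-1/2}$, and
\begin{equation}\label{eq:ratio}
\lambda_y:=\frac{\alpha_y}{\alpha_1}=\Big|\frac{\phi_{k,y}}{\phi_{k,1}}\Big|\sqrt{\frac{z_y}{z_1}}\le1.
\end{equation}

\emph{Step 2: sections of a piece.}
A \emph{section} is the set of pairs $(z_m,r)$ obtained by fixing $z_1,\dots,z_{m-1}$. Let $e_m$ be the last basis vector. We claim that if a subset of $A$ satisfies
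\begin{equation}\label{eq:sec}
\ell_k\le\Lambda\kappa\alpha_1\qquad\text{and}\qquad\Phi(\Lambda\kappa e_m)\ge t,
\end{equation}
then its sections have area at most $c_\Lambda L$. Indeed, $|a_{k,1}|$ is a positive constant on a section, so
\[
F(z_m,w_m)=\frac{f(z,w_me_m)-b_k(z)}{|a_{k,1}|}
\]
is convex. Moreover, $(t-b_k)/|a_{k,1}|=r\ell_k/\alpha_1$ lies between $\kappa r$ and $\Lambda\kappa r$. By the definition of $t$ and by \eqref{eq:sec}, the point $(z_m,\kappa r)$ satisfies both conditions of Lemma \ref{lem:plane}. This proves the claim.

Since $\Phi(0)\le t<\Phi(e_m)$, convexity gives $\Phi(se_m)>t$ for $s\ge1$. As $\ell_k=O(1)$, condition \eqref{eq:sec} holds on all of $A$ for a large constant $\Lambda$. So the sections of $A$ have area $O(L)$.

\emph{Step 3: the case $\beta m\ne1$.}
Assign the metric which \eqref{eq:facet} provides for $p=m^{-1/2}(1,\dots,1)$. Then $\ell_k<1$ and $\sum_y\alpha_y>\kappa\sqrt m$. Let $j=\lfloor\beta m\rfloor\le m-1$. We claim that, on $A$, the vector $(z_1,\dots,z_{j+1})$ is confined to a set of volume $O(L)$.

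This is trivial for $j=0$. For $j\ge1$, Lagrange's identity and $\sum_y\alpha_y^2=1$ give
\[
\beta m(1-\xi)^2<\Big(\sum_{y\le j}\alpha_y\Big)^2+2m^2\alpha_{j+1}\le j-(\alpha_1-\alpha_j)^2+2m^2\alpha_{j+1}.
\]
Hence, for a constant $c_1$,
\[
(\beta m-j)+(1-\lambda_j)^2\le\Delta^2,\qquad\text{where }\Delta=\sqrt{c_1(\lambda_{j+1}+\xi)}.
\]
If $\beta m>j$, then $\lambda_2,\dots,\lambda_{j+1}$ are bounded below. By \eqref{eq:ratio}, once $z_1$ is given, each of $z_2,\dots,z_{j+1}$ lies in an interval of length $O(1)$, and the claim follows.

If $\beta m=j\ge2$, fix $z_1$ and $z_{j+1}$, and thus $\Delta$. The numbers $\lambda_2,\dots,\lambda_j$ lie in $[\max\{1-\Delta,\lambda_{j+1}\},1]$. This interval has logarithmic length $O(\Delta)$, because $\lambda_{j+1}$ is bounded below when $\Delta>1/2$. So $(z_2,\dots,z_j)$ is confined to volume $O(\Delta^{j-1})=O(\sqrt{\lambda_{j+1}}+\sqrt\xi)$. By \eqref{eq:ratio}, the integral of this bound over $\log z_{j+1}$, subject to $\lambda_{j+1}\le1$, is $O(1+L\sqrt\xi)=O(1)$. Integrating over $\log z_1$ proves the claim.

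If $j=m-1$, only $r$ remains free, and $A$ has volume $O(L^2)$. If $j\le m-2$, the claim and Step 2 bound its volume by $O(L\cdot L^{m-2-j}\cdot L)=O(L^{m-j})$. Both bounds equal $O(L^{m+1-\nu(\beta)})$.

\emph{Step 4: the case $\beta m=1$.}
If $m=2$, then $\nu\equiv1$, and we apply Step 3 with a smaller $\beta$. So let $m\ge3$, in which case $\nu(\beta)=2$. Put $q=m^{-1/2}$, so that $\kappa=q(1-\xi)$. For each metric $l$ with $\phi_l\neq0$, let $y_l$ be the position of the largest $|\omega_{l,y}|$, and let $\delta_l$ be $\xi$ plus the second largest. For every unit vector $p$,
\begin{equation}\label{eq:pure}
\langle\omega_l,p\rangle\le\omega_{l,y_l}\,p_{y_l}+\sqrt m\,\delta_l.
\end{equation}
Call $l$ \emph{tight} if $\ell_l\le q+3m^{3/2}\delta_l$. A tight metric exists, by \eqref{eq:facet} and \eqref{eq:pure} with $p=(q,\dots,q)$. Assign the tight metric $k$ for which $\delta:=\delta_k$ is largest. Then $\ell_k=O(1)$ and $\xi\le\delta\le1$.

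Suppose that $\delta$ is below a small constant. Let $p$ be the positive unit vector with $p_y=q-2\sqrt m\,\delta$ for $y<m$. Then $p_m^2\le q^2+4m\delta$, so $p_m\le q+2m^{3/2}\delta$. For the metric $l$ which \eqref{eq:facet} provides at $p$,
\[
\kappa\le\ell_l<\langle\omega_l,p\rangle\le q+2m^{3/2}\delta+\sqrt m\,\delta_l.
\]
If $\delta_l>\delta$, then $l$ would be tight, contrary to the choice of $k$. So $\delta_l\le\delta$. Furthermore $y_l=m$ and $\omega_{l,m}>0$, since otherwise \eqref{eq:pure} would give $\langle\omega_l,p\rangle\le q-\sqrt m\,\delta\le\kappa$. Thus $\omega_{l,m}$ and $\alpha_1$ are both at least $1-m\delta^2$, while $\ell_l$ and $\ell_k$ are both at most $\kappa(1+O(\delta))$. For a constant $c_2$ and every $\Lambda\ge1+c_2\delta$, it follows that $\ell_k\le\Lambda\kappa\alpha_1$ and $\ell_l\le\Lambda\kappa\omega_{l,m}$. The latter inequality gives $\Phi(\Lambda\kappa e_m)\ge t$, so \eqref{eq:sec} holds.

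Let $A_i$, $i\ge0$, be the part of $A$ where $2^{-i-1}<\delta\le2^{-i}$. By Step 2, its sections have area $O(2^{-i/2}L)$; for bounded $i$ this is the general bound $O(L)$. If $2^{-i}\ge4\xi$, then $\lambda_2$ is comparable to $2^{-i}$ on $A_i$, so $z_2$ lies in an interval of length $O(1)$ once $z_1$ is given. Since $m\ge3$, the volume of $A_i$ is then $O(2^{-i/2}L^{m-1})$. The remaining $A_i$ have total volume $O(\sqrt\xi L^m)=O(1)$. Summing over $i$, the piece $A$ has volume $O(L^{m-1})$, as required.
\end{IEEEproof}

Propositions \ref{prop:upper} and \ref{prop:lower} together give our main result.

\begin{theorem}\label{thm:game}
For all finite alphabets with $|\X|,|\Y|\ge2$, every positive $P$ and every $0<\beta<1$,
\[
K_P(\beta,\rho)=\Theta\Big((\log1/\rho)^{\min\{\lfloor\beta(|\Y|-1)\rfloor+1,\ |\Y|-2\}}\Big)\qquad\text{as }\rho\to0.
\]
If $|\Y|=2$, then moreover $K_P(\beta,0)<\infty$.
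\end{theorem}

For instance, with five outputs the exponent is 1 for $\beta<1/4$, it is 2 for $1/4\le\beta<1/2$, and it is 3 for $\beta\ge1/2$. Since $\beta_K>\beta$ implies $K_P(\beta,\rho)\le K$ for all $\rho$, we also obtain the following dichotomy.

\begin{corol}\label{cor:game}
For any finite input alphabet and any positive $P$, we have $\beta_K\to1$ as $K\to\infty$ if $|\Y|=2$, whereas $\beta_K=0$ for every $K$ if $|\Y|\ge3$.
\end{corol}

Note: it is asked in \cite{ap} whether $\beta_K$ can equal 1 for binary input and ternary output, and it is stated there without proof that $\beta_K$ tends to 1. Corollary \ref{cor:game} answers the question in the negative. It also shows that the stated convergence fails over the set of all channels. By Theorem \ref{thm:game}, the convergence does hold if the mutual information is bounded away from zero.

\subsection{Compound capacity}

The 5.8\% lost in \cite{ap} comes from using a single input distribution. We reduce this loss by letting the composition of the code select the metrics.

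\begin{prop}\label{prop:ach}
We have $K^*(\beta,\rho)=O(L^{\nu(\beta)})$. If $m=1$, then $K^*(\beta,0)<\infty$.
\end{prop}

\begin{IEEEproof}
Since $\nu$ is right-continuous, we can choose $\beta'\in(\beta,1)$ with $\nu(\beta')=\nu(\beta)$, and $\gamma\in(1/2,1)$ with $\gamma\beta'\ge\beta$. Choose a finite set $\mathcal P$ of positive rational input distributions such that every $P^*$ admits some $P\in\mathcal P$ with $P\ge\gamma P^*$. A fine enough net for the distributions $\gamma P^*+(1-\gamma)U$ has this property. For $P\in\mathcal P$, let $\D_P$ attain $K_P(\beta',\rho/2)$, and put
\[
\D=\{d(x,y)+M\log P(x):\ P\in\mathcal P,\ d\in\D_P\}.
\]
By Proposition \ref{prop:upper}, $\D$ has the required size. On words of composition $P\in\mathcal P$, the added term penalizes the metrics coming from $P'\neq P$ by $M\,D(P\|P')$ per letter. For large $M$, the families $\D$ and $\D_P$ therefore induce the same decoder on codes of composition $P$.

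Let $C(\Sc)\ge\rho$ and $C(\Sc)>0$. By \eqref{eq:conc}, some $P\in\mathcal P$ has $I(P,W)\ge\gamma C(\Sc)$ on $\Sc$. Take $\rho/2<T<\gamma C(\Sc)$ and $0<R<\beta'T$. For lengths $n$ at which $P$ is a type, draw $\lceil e^{nR}\rceil$ codewords independently and uniformly among the words of that type. We apply the method of types \cite{ck}.

Condition on the conditional type $V$ of the output given the sent word. The conditional error probability does not depend on the channel. If $I(P,V)\ge T$, then by \eqref{eq:star} an error requires another codeword whose empirical mutual information with the output is at least $\beta'T$. Over the ensemble, this has probability at most $e^{-n(\beta'T-R-o(1))}$. There are polynomially many $V$, so some code sequence makes all these conditional error probabilities vanish simultaneously. Finally, the probability that $I(P,V)<T$ vanishes uniformly over $\Sc$. Hence $C_\D(\Sc)\ge\beta'\gamma C(\Sc)\ge\beta C(\Sc)$.
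\end{IEEEproof}

\begin{prop}\label{prop:conv}
There is $\beta^*<1$, depending only on the alphabets, with the following property. Let $\Sc_\rho=\{W:I(U,W)\ge\rho\}$. If $C_\D(\Sc_\rho)\ge\beta^*\rho$, then $|\D|=\Omega(L^{m-1})$.
\end{prop}

This bound concerns a single compound set, so it also applies to metrics tuned to that set. The proof uses the fact that the output of a good code is close in divergence to a product distribution \cite{sv}, combined with concentration in the manner of \cite{pv}.

\begin{IEEEproof}
Let $m\ge2$, and let $\eta>0$ be a small number to be fixed at the end. In this proof, implied constants depend only on the alphabets, $\rho$ is small in terms of $\eta$, and $o(1)$ refers to $n\to\infty$. Take $\beta^*\in(1-\eta^2,1)$. There are codes of rate at least $R=(1-\eta^2)\rho$ whose error probability on $\Sc_\rho$ is at most $\epsilon_n$, where $0<\epsilon_n\to0$.

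\emph{Step 1: the composition.}
Partition the input simplex into at most $\min\{n,\epsilon_n^{-1/2}\}$ cells of vanishing diameter, and keep only the codewords whose type lies in the most populated cell. The error probability is then at most $\sqrt{\epsilon_n}$, and the rate is at least $R-o(1)$. Along a subsequence, the types of all codewords converge uniformly to some $P$. Fano's inequality gives $I(P,W)\ge R$ for all $W\in\Sc_\rho$.

For $x_0\in\X$, consider the channel $W(1|x)=1-W(0|x)=\frac12+s\mathbf 1\{x=x_0\}$. Uniformly in the input distribution $P'$, it has $I(P',W)=2s^2P'(x_0)(1-P'(x_0))+O(s^3)$. Choose $s>0$ such that $I(U,W)=\rho$. Then
\[
P(x_0)(1-P(x_0))\ge(1-\eta^2)\,U(x_0)(1-U(x_0))-O(\sqrt\rho).
\]
Summing over $x_0$ gives $\sum_x(P(x)-U(x))^2\le\eta^2+O(\sqrt\rho)\le4\eta^2$. So, for small $\eta$,
\[
U/2\le P\le(1+2|\X|\eta)U.
\]
We use the space $H$ and the norm attached to this $P$.

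\emph{Step 2: output distributions.}
Fix $z\in[\rho^{1/4},\rho^{1/8}]^m$, and let $Q$ be the distribution with $Q_y=z_y$ for $y\ge1$. Put $r^2=2(1+3|\X|\eta)\rho$. Call $(Q,v)$ a \emph{test channel} if $\sum_{y\ge1}\|v_y\|^2/z_y=r^2$. As in Proposition \ref{prop:lower}, this is a valid channel with $I(P,W)=\frac12r^2(1+O(\rho^{1/8}))$. By \eqref{eq:conc}, it belongs to $\Sc_\rho$. By Fano's inequality, the output of the code over a test channel satisfies, for large $n$,
\begin{equation}\label{eq:out}
D(P_{Y^n}\|Q^n)=n\big(I(P,W)+o(1)\big)-I(X^n;Y^n)=O(n\eta r^2).
\end{equation}

\emph{Step 3: two test channels.}
Write each metric as $d(x,y)=d(x,0)+b_y+\phi_y(x)$ with $\phi_y\in H$, so that $\phi_0=0$. Put $a_y=\sqrt{z_y}\,\|\phi_y\|$ for $y\ge1$, and $h=|a|$. Fix $\psi\in H$ with $\|\psi\|=1$, and let $W$ be the test channel with $v_y=r\sqrt{z_y/m}\,\psi$ for $y\ge1$.

Among the metrics of largest mean under $P\circ W$, at least one has $h>0$. Otherwise, with probability tending to one, the best metric of the sent word would be of the form $d(x,0)+b_y$, and every codeword of the same type would score at least as much. All but polynomially many codewords share their type with another, so the error probability would tend to one.

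Fix such a metric $d$, and let
\[
T(y^n)=\max_{x^n}\sum_{i=1}^n\phi_{y_i}(x_i),
\]
where the maximum is over the codewords. Under $W$, with probability tending to one, decoding is correct and the sent word scores $n(\E_{P\circ W}[d]+o(1))$. No codeword then has a larger $d$-sum. The sums of $d(x_i,0)$ and of $b_{Y_i}$ equal $n(\E_P[d(\cdot,0)]+o(1))$ and $n(\E_Q[b]+o(1))$, the first uniformly over the code and the second in probability. Subtracting them, and using that $T/n$ is bounded,
\begin{equation}\label{eq:TW}
\frac1n\E_W[T]\le\sum_{y\ge1}\E_P[\phi_yv_y]+o(1)\le\frac r{\sqrt m}\sum_ya_y+o(1).
\end{equation}
Let $W'$ be the test channel with $v'_y=rz_y\phi_y/h$ for $y\ge1$. Bounding $T$ below by the term of the sent word,
\begin{equation}\label{eq:TW2}
\frac1n\E_{W'}[T]\ge rh-o(1).
\end{equation}

\emph{Step 4: concentration.}
Changing one output letter from $0$ to $y$ changes $T$ by at most $\max_x|\phi_y(x)|=O(\|\phi_y\|)$. Under $Q^n$, the $i$th increment of the Doob martingale of $T$, given the past, therefore has the form $G(Y_i)-\E[G(Y_i)]$ with $|G(y)|=O(\|\phi_y\|)$. In particular $\E[G^2]=O(h^2)$ and $|G|=O(h\rho^{-1/8})$. For $\lambda=\pm\sqrt\eta\,r/h$ we have $|\lambda G|\le1$, since $r=O(\sqrt\rho)$. Using $e^s\le1+s+s^2$ for $|s|\le1$ on each increment,
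\[
\log\E_{Q^n}\exp\big(\lambda(T-\E_{Q^n}[T])\big)=O(n\lambda^2h^2)=O(n\eta r^2).
\]
We now use \eqref{eq:out} and the variational inequality $\E_\mu[Z]\le D(\mu\|\mu')+\log\E_{\mu'}[e^Z]$. They show that the mean of $T$ under any test channel is within $O(n\sqrt\eta\,rh)$ of $\E_{Q^n}[T]$. Comparing \eqref{eq:TW} with \eqref{eq:TW2}, and letting $n\to\infty$,
\[
\frac1{\sqrt m}\sum_y\frac{a_y}h\ge1-O(\sqrt\eta).
\]
So the unit vector $a/h$ is within $O(\eta^{1/4})$ of $m^{-1/2}(1,\dots,1)$. Fix $\eta$ small enough that this forces the $a_y$ to be positive and within a factor 2 of each other.

Thus every $z$, in a box of volume $(L/8)^m$, admits a metric for which the numbers $\sqrt{z_y}\|\phi_y\|$ are positive and within a factor 2 of each other. Since $P$ does not depend on $z$, each metric does this on a set of volume $O(L)$. Hence $|\D|=\Omega(L^{m-1})$.
\end{IEEEproof}

As $C(\Sc_\rho)\ge\rho$, Propositions \ref{prop:ach} and \ref{prop:conv} give the following.

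\begin{theorem}\label{thm:cap}
For all finite alphabets with $|\X|,|\Y|\ge2$ and every $0<\beta<1$, we have $K^*(\beta,\rho)=O((\log1/\rho)^{\nu(\beta)})$ as $\rho\to0$. There is $\beta^*<1$, depending only on the alphabets, such that
\[
K^*(\beta,\rho)=\Theta\big((\log1/\rho)^{|\Y|-2}\big)\qquad\text{for every }\beta\in[\beta^*,1).
\]
If $|\Y|=2$, then $K^*(\beta,0)<\infty$ for every $\beta<1$.
\end{theorem}

\begin{corol}
Let the output be binary and the input alphabet finite. For every $\beta<1$, one generalized linear decoder, with metrics depending only on $\beta$ and $|\X|$, achieves a fraction $\beta$ of the capacity of every compound set. With three or more outputs and $\beta\ge\beta^*$, no such decoder exists, whichever codes are used.
\end{corol}

\section{Discussion}

We have shown that the output alphabet decides whether a fixed generalized linear decoder can come arbitrarily close to the MMI decoder in relative rate. With binary outputs it can, for every finite input alphabet. With more outputs, the letters may occur with frequencies of very different orders of magnitude, and the number of metrics must grow as weaker channels are admitted. The growth is polylogarithmic, and Theorem \ref{thm:game} gives its exact exponent for the random coding rate.

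The constants hidden in our bounds have not been optimized, and the metrics that cap the exponent are not all of a posteriori form. For arbitrary codes, the converse is proved only for fractions close to 1. For smaller fractions, the encoder may be able to convey information to the decoder through the composition of the code, and the order of $K^*(\beta,\rho)$ remains open.

\begin{thebibliography}{99}

\bibitem{ap}
E.~Abbe and R.~Pulikkoonattu, ``Universal a posteriori metrics game,'' arXiv:1004.4815, 2010.

\bibitem{az}
E.~Abbe and L.~Zheng, ``Linear universal decoding for compound channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010. Numbering refers to arXiv:0809.5217.

\bibitem{bnop}
A.~Bhatt, B.~Nazer, O.~Ordentlich and Y.~Polyanskiy, ``Information-distilling quantizers,'' arXiv:1812.03031, 2018.

\bibitem{bbt}
D.~Blackwell, L.~Breiman and A.~J.~Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~1229--1241, 1959.

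\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. New York: Academic, 1981.

\bibitem{cn}
I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, no.~1, 1995.

\bibitem{ef}
N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.

\bibitem{fl}
M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, pp.~1726--1745, 1998.

\bibitem{goppa}
V.~D.~Goppa, ``Nonprobabilistic mutual information without memory,'' \emph{Problems of Control and Information Theory}, vol.~4, pp.~97--102, 1975.

\bibitem{mr}
E.~E.~Majani and H.~Rumsey, ``Two results on binary-input discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, Budapest, 1991, p.~104.

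\bibitem{mkls}
N.~Merhav, G.~Kaplan, A.~Lapidoth and S.~Shamai, ``On information rates for mismatched decoders,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~6, pp.~1953--1967, 1994.

\bibitem{pv}
Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~1, 2014.

\bibitem{ssmg}
J.~Scarlett, A.~Somekh-Baruch, A.~Martinez and A.~Guill\'en i F\`abregas, ``A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~10, 2015.

\bibitem{sv}
S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~43, no.~3, 1997.

\bibitem{sf}
N.~Shulman and M.~Feder, ``The uniform distribution as a universal prior,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~6, 2004.

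\end{thebibliography}

\end{document}
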